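# On the Ergodic KKT Residual of the Auxiliary Problem Principle: An Exact Iterated-Logarithm Test for Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The averaged iterates of the auxiliary problem principle have an $O(1/n)$ variational inequality gap. We determine how slowly their Karush–Kuhn–Tucker (KKT) residual can decrease on one fixed finite-dimensional convex problem that has a KKT point and bounded iterates. A nonnegative sequence $\gamma_n$ bounds this residual from below for all large $n$, on some such problem, if and only if the maxima of $\sqrt n\,\gamma_n$ over the blocks $2^{2^j}\le n<2^{2^{j+1}}$ are summable. In particular, the lower bound $n^{-1/2}(\ln\ln n)^{-\alpha}$ is possible exactly when $\alpha>1$. Four coupling constraints, linear costs and compact convex sets suffice, and in these examples the last iterate has residual $o(1/n)$. The same test holds for the classical alternating direction method of multipliers.

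**Keywords:** auxiliary problem principle; ergodic convergence rate; KKT residual; lower bound; self-contracted sequence

## 1. Introduction

Cohen's auxiliary problem principle (APP) [1] lets the areas of a power system solve their dispatch problems in parallel while exchanging only boundary data [2]. With two areas, the underlying problem is

$$\min\{f(x_1)+g(x_2)\mid Ax_1+Bx_2=b,\ x_1\in\Omega_1,\ x_2\in\Omega_2\},\tag{1}$$

where $f,g$ are finite convex functions on Euclidean spaces, $\Omega_1,\Omega_2$ are closed convex sets, and $b\in\mathbb R^r$. The matrices $A,B$ need not have full rank. Fix $c>0$ and $\beta\ge 2c$. With $\pi^k=\lambda^k-c(Ax_1^k+Bx_2^k-b)$, the APP scheme is

$$x_1^{k+1}\in\arg\min\Big\{f(x_1)+\tfrac\beta2\|A(x_1-x_1^k)\|^2-\langle\pi^k,Ax_1\rangle\ \Big|\ x_1\in\Omega_1\Big\},\tag{2}$$

$$x_2^{k+1}\in\arg\min\Big\{g(x_2)+\tfrac\beta2\|B(x_2-x_2^k)\|^2-\langle\pi^k,Bx_2\rangle\ \Big|\ x_2\in\Omega_2\Big\},\tag{3}$$

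$$\lambda^{k+1}=\lambda^k-c(Ax_1^{k+1}+Bx_2^{k+1}-b).\tag{4}$$

Residual estimates for averaged iterates go back to Baillon's nonlinear ergodic theorem of 1975 [3]. In 2012 and 2013, He and Yuan [4] and Monteiro and Svaiter [5] proved ergodic $O(1/n)$ bounds for the alternating direction method of multipliers (ADMM). In 2016, Ren and Chen [6] proved such a bound for APP with $\beta>2c$. They test optimality with a KKT residual, but their rate concerns a gap function, and it gives only $O(n^{-1/2})$ for the residual of the average.

For the last iterate, the residual of such methods is $o(n^{-1/2})$ [7,8], and Davis and Yin [7] showed by infinite-dimensional examples that this exponent is optimal for ADMM. For the average, the closest earlier result is due to Chen, Sun, Yuan, Zhang and Zhao [9]. In 2026, for each large square number $K$, they constructed a problem on which the ADMM average has KKT residual at least $1/(8\sqrt{2K})$ at iteration $K$. Their Remark 1 points out that the problem changes with $K$, so it does not give one finite-dimensional problem on which the residual stays large.

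In this paper, we determine exactly which lower bounds on the residual of the average can persist on one problem with bounded iterates. Write $w=(x_1,x_2,\lambda)$ and $W=\Omega_1\times\Omega_2\times\mathbb R^r$. Let $\Theta(w)=f(x_1)+g(x_2)$ on $W$ and $\Theta=+\infty$ elsewhere, and put

$$F(w)=(-A^T\lambda,\ -B^T\lambda,\ Ax_1+Bx_2-b).$$

The affine map $F$ is skew, in the sense that $\langle w-w',F(w)-F(w')\rangle=0$. A KKT point is a point $w^*\in W$ such that

$$\Theta(w)-\Theta(w^*)+\langle w-w^*,F(w^*)\rangle\ge0\qquad\forall w\in W.\tag{5}$$

We always assume that a KKT point exists and that (2) and (3) have solutions. The KKT residual and the ergodic average are

$$e(w)=w-\operatorname{prox}_\Theta(w-F(w)),\qquad \tilde w_n=\frac1n\sum_{k=1}^n w^k.\tag{6}$$

A tilde denotes the same average for every other sequence. The map $e$ is Lipschitz continuous and, up to signs, is the residual of [9]. For linear costs it equals the projection residual of [6, Equation (37)].

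Let $N_j=2^{2^j}$. We prove that a nonnegative sequence $\gamma_n$ satisfies $\|e(\tilde w_n)\|\ge\gamma_n$ for all large $n$, for some problem (1) and some bounded APP sequence, if and only if

$$\sum_{j\ge0}\ \max_{N_j\le n<N_{j+1}}\sqrt n\,\gamma_n<\infty.\tag{7}$$

Sections 2 and 3 prove necessity. Section 4 proves sufficiency and extends the test to ADMM.

## 2. The Trajectory Analysis of APP

In this section, we show that the diameters of the trajectory over the blocks $[N_j,N_{j+1}]$ are summable in the natural seminorm of the method. The optimality conditions of (2)–(4) can be written as follows [6, Lemma 2]:

$$M(w^k-w^{k+1})-F(w^{k+1})\in\partial\Theta(w^{k+1}),\tag{8}$$

where $M$ is the symmetric matrix defined by

$$w^TMw=(\beta-2c)\big(\|Ax_1\|^2+\|Bx_2\|^2\big)+c\|Ax_1-Bx_2\|^2+\tfrac1c\|\lambda\|^2.$$

The proofs in Sections 2 and 3 use only (8) and the fact that $M$ is symmetric and positive semidefinite. We write $v=M^{1/2}w$, with the same decorations on $v$ as on $w$, and set $R=\|v^0-v^*\|$. The first lemma collects standard proximal point estimates; compare [4,6,10].

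**Lemma 1.** *For all $k\ge0$ and $w\in W$,*

$$\Theta(w^{k+1})-\Theta(w)+\langle w^{k+1}-w,F(w)\rangle\le\tfrac12\big(\|v-v^k\|^2-\|v-v^{k+1}\|^2-\|v^k-v^{k+1}\|^2\big),\tag{9}$$

$$\|e(w^{k+1})\|\le\|M(w^k-w^{k+1})\|.\tag{10}$$

*Moreover, $\|v^k-v^*\|\le R$, and for $0\le k\le k'$ and $l\ge1$,*

$$\|v^{k'}-v^l\|\le\|v^k-v^l\|+Rk'/\sqrt l.\tag{11}$$

**Proof of Lemma 1.** By (8) and skewness, the left side of (9) is at most $\langle v^k-v^{k+1},v^{k+1}-v\rangle$, which equals the right side. Also, (8) says that $w^{k+1}$ is the proximal point of $w^{k+1}-F(w^{k+1})+M(w^k-w^{k+1})$. Since the proximal map is nonexpansive, (10) follows.

For $w=w^*$, the left side of (9) is nonnegative. Hence $\|v^k-v^*\|\le R$ and $\sum_k\|v^k-v^{k+1}\|^2\le R^2$. Applying the monotonicity of $\partial\Theta+F$ to (8) at the indices $k$ and $l$ gives

$$\|v^{k+1}-v^{l+1}\|^2\le\langle v^{k+1}-v^{l+1},v^k-v^l\rangle,$$

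so $\|v^{k+1}-v^{l+1}\|\le\|v^k-v^l\|$. In particular, the step lengths are nonincreasing, and $\|v^{l+1}-v^l\|\le R/\sqrt l$. Therefore $\|v^{k+1}-v^l\|\le\|v^k-v^l\|+R/\sqrt l$. Iterating gives (11). □

Inequality (11) says that a sufficiently sparse subsequence almost never moves away from its own later points. Sequences that have this property exactly are called self-contracted, and the bounded ones in a Euclidean space have finite length [11,12]. The next proof adapts the width argument of those papers to allow errors.

**Lemma 2.** *Let $\{z_i\}$ be a bounded sequence in $\mathbb R^d$. Suppose that $\eta_i\ge0$, $\sum_i\eta_i<\infty$, and*

$$\|z_j-z_l\|^2\le\|z_i-z_l\|^2+\eta_i^2\qquad(i<j\le l).\tag{12}$$

*Then $\sum_i\|z_{i+1}-z_i\|<\infty$.*

**Proof of Lemma 2.** Put $\ell_i=\|z_{i+1}-z_i\|$ and $\kappa=1/(2\sqrt{d+1})$. Let $\mathcal N$ be a finite $\kappa$-net of the unit sphere, and define

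$$H_i=\sum_{\zeta\in\mathcal N}\ \inf_{l\ge i}\langle\zeta,z_l\rangle.$$

Each summand is bounded and nondecreasing in $i$.

Suppose that $\ell_i>3\eta_i$. For $l>i$, (12) gives

$$\ell_i\le\|z_l-z_i\|+\|z_l-z_{i+1}\|\le2\|z_l-z_i\|+\eta_i,$$

so $\|z_l-z_i\|\ge\ell_i/3>\eta_i$. Using (12) again,

$$2\langle z_j-z_i,z_l-z_i\rangle\ge\|z_j-z_i\|^2-\eta_i^2\ge0\qquad(i<j\le l).$$

Thus the unit vectors $\nu_l=(z_l-z_i)/\|z_l-z_i\|$, $l>i$, have pairwise nonnegative inner products. By Carathéodory's theorem, every point of their convex hull has squared norm at least $1/(d+1)$. The point $\nu$ of least norm in the closure of this hull therefore satisfies

$$\langle\nu/\|\nu\|,\nu_l\rangle\ge\|\nu\|\ge2\kappa\qquad(l>i).$$

Choose $\zeta\in\mathcal N$ within distance $\kappa$ of $\nu/\|\nu\|$. Then $\langle\zeta,z_l-z_i\rangle\ge\kappa\ell_i/3$ for all $l>i$, and hence $H_{i+1}-H_i\ge\kappa\ell_i/3$.

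In all cases, $\ell_i\le3\eta_i+3(H_{i+1}-H_i)/\kappa$, and the right side is summable. □

**Lemma 3.** *Let $\delta_j$ be the diameter of $\{v^k:N_j\le k\le N_{j+1}\}$. Then $\sum_j\delta_j<\infty$.*

**Proof of Lemma 3.** Fix $a\in\{0,1,2\}$. Choose indices $k_i\in[N_{3i+a},N_{3i+a+1}]$ successively so that $z_i=v^{k_i}$ satisfies $\|z_i-z_{i-1}\|\ge\delta_{3i+a}/2$ for $i\ge1$. One of the two endpoints of a diameter always has this property.

If $i<j<l$, then $k_l\ge k_j^4$, and (11) gives $\|z_j-z_l\|\le\|z_i-z_l\|+R/k_i$. All these distances are at most $2R$, so (12) holds with the summable errors $\eta_i=2R/\sqrt{k_i}$. Lemma 2 gives $\sum_i\delta_{3i+a}<\infty$. Summing over $a$ completes the proof. □

## 3. The Convergence Rate Analysis of the Averages

We first bound the residual of an average from which the earliest iterates have been removed.

**Lemma 4.** *Let $n\ge\max\{1,4\|M\|\}$ and $0\le m\le n/2$, and put $\check w=\frac1{n-m}\sum_{k=m+1}^nw^k$. Then*

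$$\sqrt n\,\|e(\check w)\|\le2\max_{m\le k\le n}\|v^k-v^m\|.$$

**Proof of Lemma 4.** Let $w=\check w-e(\check w)\in W$. By (6), $e(\check w)-F(\check w)\in\partial\Theta(w)$. The subgradient inequality and skewness give

$$\|e(\check w)\|^2\le\Theta(\check w)-\Theta(w)+\langle\check w-w,F(w)\rangle.$$

Summing (9) over $k=m,\dots,n-1$ and using convexity, we bound the right side by $\|v-v^m\|^2/(2(n-m))$. Consequently,

$$\sqrt n\,\|e(\check w)\|\le\|v-v^m\|\le\|\check v-v^m\|+\|M\|^{1/2}\|e(\check w)\|.$$

Since $\|M\|^{1/2}\le\sqrt n/2$, the assertion follows. □

**Theorem 1.** *Suppose that (1) has a KKT point. Let $\{w^k\}$ be a bounded sequence that satisfies (8) with a symmetric positive semidefinite matrix $M$, for example a bounded APP sequence with $\beta\ge2c$. Then*

$$\sum_{j\ge0}\ \max_{N_j\le n<N_{j+1}}\sqrt n\,\|e(\tilde w_n)\|<\infty.\tag{13}$$

**Proof of Theorem 1.** Let $j$ be large and $N_j\le n<N_{j+1}$. Apply Lemma 4 with $m=N_{j-2}$. Boundedness gives $\|\tilde w_n-\check w\|=O(m/n)$, and $m/\sqrt n\le1/N_{j-2}$. Since $e$ is Lipschitz continuous,

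$$\sqrt n\,\|e(\tilde w_n)\|\le2(\delta_{j-2}+\delta_{j-1}+\delta_j)+C/N_{j-2},$$

where $C$ is independent of $j$ and $n$. Lemma 3 gives (13). □

By Lemma 1, an APP sequence is bounded if $\Omega_1,\Omega_2$ are compact, as they are in dispatch with capacity limits. It is also bounded if $\beta>2c$ and $A,B$ have full column rank.

Theorem 1 also covers the projection residual of [6] when $\nabla f$ and $\nabla g$ are $L_0$-Lipschitz. Indeed, the proximal point satisfies $\hat x_1=P_{\Omega_1}(x_1-\nabla f(\hat x_1)+A^T\lambda)$, so

$$\|x_1-P_{\Omega_1}(x_1-\nabla f(x_1)+A^T\lambda)\|\le(1+L_0)\|x_1-\hat x_1\|.$$

The second block is treated in the same way.

## 4. The Construction of a Slow Test System

In this section, we construct a problem for each sequence $\gamma_n$ satisfying (7). Each area has four variables $(s,h,t_1,t_2)$.

The pair $(s,h)$ travels along a very flat convex curve, and its average lies slightly above the curve. The multipliers of $t_1$ and $t_2$ take turns moving at constant speed and then almost stopping, so that their averages lag behind. Such a lag also drives the scalar example in [9]. Here we couple it to the curve through terms that are inactive at every iterate. One stop then produces the required residual throughout a range of iterations of the form $K^{21/20}\le n\le K^{3/2}$.

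Let $a_j$ be the $j$th term of (7). Choose a positive summable sequence $a_j'$ with $a_j/a_j'\to0$, and set

$$E(x)=\sum_{j\ge0}a_j'\exp(-|x-j\ln2|).$$

The function $E$ is positive, bounded and integrable. Since $|\ln\ln n-j\ln2|\le1$ for $N_j\le n<N_{j+1}$, we have

$$|\ln E(x)-\ln E(x')|\le|x-x'|,\qquad\sqrt n\,\gamma_n=o\big(E(\ln\ln n)\big).\tag{14}$$

In particular, $L\,E(\ln L)$ is nondecreasing in $L$, and it is at least $E(0)$ for $L\ge1$. Below, $\iota_C$ is the indicator function of a set $C$, and $x_+=\max\{x,0\}$.

### 4.1. The Curve

Let $U(s)=\exp(-1/s)$ for $0<s\le1/4$ and $U(0)=0$. Both $U$ and $\sqrt U$ are convex on $[0,1/4]$, and $0\le U'\le1$ there. Put

$$D=\{(s,h):0\le s\le1/4,\ U(s)\le h\le1\}.$$

For $0<h\le U(1/4)$, define

$$q(h)=\frac{h}{L^4E(\ln L)^2},\qquad L=\ln(1/h).$$

Set $q(0)=0$, and extend $q$ as a constant to the right of $U(1/4)$. Then $q$ is continuous and nondecreasing, and $q(h)=o(h)$ as $h\to0$. Thus $\psi(h)=\beta\int_0^hq$ is nonnegative, nondecreasing, convex and Lipschitz continuous, and $\psi(h)=o(h^2)$.

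**Lemma 5.** *There is a decreasing sequence $s_k\to0$ with $s_0=1/4$ such that, with $h_k=U(s_k)$,*

$$\beta(s_{k-1}-s_k,\ h_{k-1}-h_k)\in\partial(\psi+\iota_D)(s_k,h_k)\qquad(k\ge1).\tag{15}$$

*Both differences in (15) are $o(1/k)$, and*

$$h_k\sim\frac{E(\ln\ln k-\ln2)}{\sqrt{2k}},\qquad\tilde h_n\sim2h_n.\tag{16}$$

**Proof of Lemma 5.** Given $s_{k-1}>0$, the intermediate value theorem provides $s_k\in(0,s_{k-1})$ such that

$$s_{k-1}-s_k=U'(s_k)\,\nu_k,\qquad\nu_k:=q(h_k)-(h_{k-1}-h_k).\tag{17}$$

Then $\nu_k>0$, and

$$(s_{k-1}-s_k,\ h_{k-1}-h_k)=(0,q(h_k))+\nu_k(U'(s_k),-1).$$

The vector $(U'(s_k),-1)$ is an outer normal to $D$ at $(s_k,h_k)$, which proves (15). A positive limit of $s_k$ would contradict (17), so $s_k\to0$.

Put $L_k=1/s_k=\ln(1/h_k)$ and $Z_k=E(\ln L_k)^2/h_k^2$. Since $E(\ln L_k)\ge E(0)/L_k$, we have $Z_k\to\infty$. Convexity of $U$ and (17) give

$$h_{k-1}-h_k\le U'(s_{k-1})U'(s_k)q(h_k)=o(q(h_k)).$$

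It follows that

$$s_{k-1}-s_k\sim U'(s_k)q(h_k)=s_k^2/Z_k,\qquad L_k-L_{k-1}\sim1/Z_k.$$

Now $\ln Z_k=2L_k+2\ln E(\ln L_k)$. By (14), the increment of the second term is $o(L_k-L_{k-1})$. Hence $\ln(Z_k/Z_{k-1})\sim2/Z_k$, and so $Z_k-Z_{k-1}\to2$. Therefore $Z_k\sim2k$ and $L_k\sim\frac12\ln k$. This proves the first relation in (16). It also gives $h_{k-1}-h_k\le s_{k-1}-s_k=o(1/k)$.

Finally, fix $0<\eta<1$. The terms $h_k$ with $k<n^{1-\eta}$ sum to $O(n^{(1-\eta)/2})=o(nh_n)$. For $n^{1-\eta}\le k\le n$, the ratio of $E(\ln\ln k-\ln2)$ to its value at $k=n$ lies between $1-\eta$ and $(1-\eta)^{-1}$. Using $\sum_{k\le n}k^{-1/2}\sim2\sqrt n$ and letting $\eta\to0$, we obtain $\tilde h_n\sim2h_n$. □

### 4.2. The Multipliers

For $j\ge1$, set

$$K_j=2\big\lceil\exp\big((3/2)^j\big)\big\rceil,\qquad\varepsilon_j=E(\ln\ln K_j),\qquad\tau_j=\varepsilon_j/K_j,\qquad I_j=\big[K_j^{21/20},K_{j+1}^{21/20}\big).$$

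The intervals $I_j$ cover all large integers. Since $\ln\ln K_j=j\ln(3/2)+o(1)$, the integrability of $E$ and (14) give $\sum_j\varepsilon_j<\infty$. Also, for large $j$,

$$\tau_j=K_j^{-1+o(1)},\qquad\tau_{j+2}=K_j^{-9/4+o(1)},\qquad I_j\subset\big[K_j^{21/20},K_j^{8/5}\big].\tag{18}$$

Let $\rho=1-c/\beta$ and $T=\max_j\tau_j$. For $i\in\{1,2\}$ and $k\ge0$, define

$$t_{i,k}=\max_{j\equiv i\ (\mathrm{mod}\ 2)}\tau_j\,\rho^{(k-K_j)_+},\qquad\mu_{i,k}=2c\sum_{l>k}t_{i,l}.$$

We have $\rho\,t_{i,k}\le t_{i,k+1}\le t_{i,k}$ and $\sum_kt_{i,k}\le\sum_j\tau_j(K_j+\beta/c)<\infty$. In particular, $t_{i,k}=o(1/k)$. For $k\ge1$, put

$$p_{i,k}=\mu_{i,k}+(\beta-2c)(t_{i,k-1}-t_{i,k}).$$

This positive sequence decreases to zero, because

$$p_{i,k}-p_{i,k+1}\ge\beta t_{i,k+1}-(\beta-2c)t_{i,k}\ge c\,t_{i,k}.$$

Let $\xi_i$ be a primitive of the bounded nondecreasing function $t\mapsto\sup(\{0\}\cup\{p_{i,k}:k\ge1,\ t_{i,k}\le t\})$. Then $\xi_i$ is convex and Lipschitz continuous, and

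$$p_{i,k}\in\partial\xi_i(t_{i,k})\qquad(k\ge1).\tag{19}$$

**Lemma 6.** *There is $j_0$ such that, for $j\ge j_0$, $i\equiv j\pmod2$ and $m_j:=\mu_{i,K_j}$:*

*(a) both $m_j$ and $m_j+c\varepsilon_j$ belong to $\partial\xi_i(\tau_j)$;*

*(b) $t_{i,k}\le\tau_j/2$ for $k\ge2K_j$;*

*(c) $c\varepsilon_jK_j/(2n)\le\tilde\mu_{i,n}-m_j\le c\varepsilon_j$ for $n\in I_j$.*

**Proof of Lemma 6.** Let $j$ be large, write $K=K_j$, and take $k\ge K/2-1$. In the maximum defining $t_{i,k}$, the terms with index at most $j-2$ are bounded by

$$T\rho^{k-K_{j-2}}\le T\rho^{K/3}\rho^{(k-K)_+}\le\tau_j\rho^{(k-K)_+}.$$

The terms with index at least $j+2$ are bounded by $\tau_{j+2}\le\tau_j/2$. Hence

$$\tau_j\rho^{(k-K)_+}\le t_{i,k}\le\max\{\tau_j\rho^{(k-K)_+},\tau_{j+2}\}.\tag{20}$$

This proves (b). It also shows that $t_{i,k}=\tau_j$ for $K/2-1\le k\le K$. Thus $p_{i,K}=m_j$ and $p_{i,K/2}=m_j+c\varepsilon_j$, and (a) follows from (19).

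For $k\le K$ we have $t_{i,k}\ge\tau_j$, so $\mu_{i,k}-m_j\ge2c\tau_j(K-k)$. For $K<k\le n$, (20) gives $0\le m_j-\mu_{i,k}\le2\beta\tau_j+2cn\tau_{j+2}$. Therefore

$$n(\tilde\mu_{i,n}-m_j)\ge c\varepsilon_j(K-1)-2\beta n\tau_j-2cn^2\tau_{j+2}.$$

By (18), the first term is $K^{1+o(1)}$ and the other two are at most $K^{19/20+o(1)}$ in size. This proves the lower bound in (c). For the upper bound,

$$\tilde\mu_{i,n}-m_j\le\mu_{i,0}K/n\le\mu_{i,0}K^{-1/20}\le c\varepsilon_j.\qquad\square$$

### 4.3. The Cost Function and the Iterates

For $j\ge j_0$, $i\equiv j\pmod 2$ and $(s,h)\in D$, define

$$\omega_j(s,h)=\Big(\frac{U(s)}{h+\tau_j}-\frac18-\frac{h}{h_{2K_j}}\Big)_+,$$

$$\chi_j(s,h,t)=\xi_i(\tau_j)+(m_j+c\varepsilon_j)(t-\tau_j)+\tfrac12c\varepsilon_j\tau_j\,\omega_j(s,h).$$

The function $(a,h)\mapsto a^2/(h+\tau_j)$ is convex and is nondecreasing in $a\ge0$. Since $\sqrt U$ is convex, $\omega_j$ and $\chi_j$ are convex. Moreover,

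$$0\le\omega_j\le1,\qquad\omega_j(s,h)=0\ \text{ if }h\ge h_{2K_j}\text{ or }h\ge8U(s).\tag{21}$$

By Lemma 6(a), $\chi_j\le\xi_i$ wherever $\omega_j=0$. The Lipschitz constant of $\tau_j\omega_j$ on $D$ is at most $2+\tau_j/h_{2K_j}$, which is bounded in $j$ by (16) and (18).

On the compact convex set $Y=D\times[-T,T]^2$, define for $y=(s,h,t_1,t_2)$

$$G_0(y)=\psi(h)+\xi_1(t_1)+\xi_2(t_2),$$

$$G(y)=\psi(h)+\sum_{i=1}^2\max\Big\{\xi_i(t_i),\ \sup_{j\ge j_0,\ j\equiv i\ (\mathrm{mod}\ 2)}\chi_j(s,h,t_i)\Big\}.\tag{22}$$

The function $G$ is finite, convex and Lipschitz continuous on $Y$, so it extends to a convex Lipschitz function on $\mathbb R^4$. Our test system is (1) with

$$f=g=G,\qquad\Omega_1=\Omega_2=Y,\qquad A=\operatorname{diag}(1,1,1,1),\qquad B=\operatorname{diag}(-1,-1,1,1),\qquad b=0.\tag{23}$$

**Lemma 7.** *Put $y^k=(s_k,h_k,t_{1,k},t_{2,k})$ and $\lambda^k=(0,0,\mu_{1,k},\mu_{2,k})$. Started from $(y^0,y^0,\lambda^0)$, APP on (23) generates $w^k=(y^k,y^k,\lambda^k)$. This sequence converges to the KKT point $0$, and $\|e(w^k)\|=o(1/k)$.*

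**Proof of Lemma 7.** We first check that $G(y^k)=G_0(y^k)$. Let $j\ge j_0$ and $i\equiv j\pmod2$. If $k\le2K_j$, then $\omega_j(s_k,h_k)=0$ by (21). If $k>2K_j$, then Lemma 6(a,b) and $\omega_j\le1$ give

$$\chi_j(s_k,h_k,t_{i,k})\le\xi_i(\tau_j)+m_j(t_{i,k}-\tau_j)+c\varepsilon_j(t_{i,k}-\tau_j/2)\le\xi_i(t_{i,k}).$$

In both cases $\chi_j$ does not raise the maximum in (22).

Since $G\ge G_0$ on $Y$ with equality at $y^k$, (15) and (19) yield

$$\big(\beta(s_{k-1}-s_k),\ \beta(h_{k-1}-h_k),\ p_{1,k},\ p_{2,k}\big)\in\partial(G+\iota_Y)(y^k).\tag{24}$$

We have $Ay^k+By^k=(0,0,2t_{1,k},2t_{2,k})$, so (4) holds by the definition of $\mu_{i,k}$. Also,

$$p_{i,k}=\mu_{i,k-1}-2c\,t_{i,k-1}+\beta(t_{i,k-1}-t_{i,k}).$$

Thus the vector in (24) equals $\pi^{k-1}+\beta(y^{k-1}-y^k)$. As $B^TB=I$ and $B^T\pi^{k-1}=\pi^{k-1}$, (24) is the optimality condition of both (2) and (3). These subproblems are strongly convex, so their solutions are unique.

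Finally, $w^k\to0$ and $\|w^k-w^{k-1}\|=o(1/k)$. By (10), $\|e(w^k)\|=o(1/k)$, and continuity gives $e(0)=0$. □

The fact that a convex function can be raised away from the iterates without changing them is familiar from convex interpolation [13]. We now show how the added terms affect the average.

### 4.4. The Lower Bound

**Lemma 8.** *Let $\varphi_n(y)=G(y)-\langle\tilde\lambda_n,y\rangle$. For all large $n$ and every $y\in Y$ with $\|y-\tilde y_n\|\le h_n/4$, there is $y'\in Y$ such that*

$$\|y'-y\|\le22h_n,\qquad\varphi_n(y)-\varphi_n(y')\ge c\,h_n^2/300.\tag{25}$$

**Proof of Lemma 8.** Let $n\in I_j$, $i\equiv j\pmod2$ and $y=(s,h,t_1,t_2)$. By (16), $h_k=k^{-1/2+o(1)}$. By (18), $|\ln\ln n-\ln2-\ln\ln K_j|\le\ln2$. Combining these facts with (14), (16) and (18), we obtain for large $n$

$$\tau_j=o(h_n),\qquad h_n=o(h_{2K_j}),\qquad h_n\le2\varepsilon_j/\sqrt n.\tag{26}$$

Since $\tilde s_n\ge s_n$ and $0\le U'\le1$, we have $U(s)\ge3h_n/4$. Since $\tilde h_n\sim2h_n$, we also have $h+\tau_j\le3h_n$. Hence, for large $n$,

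$$\omega_j(s,h)\ge\frac14-\frac18-\frac{3h_n}{h_{2K_j}}\ge\frac1{16}.$$

Obtain $y'$ from $y$ by replacing $h$ with $8h$ and $t_i$ with $\tau_j$. Then $y'\in Y$, because $8h\le24h_n\le1$. By (21), all the functions $\omega_l$ vanish at $(s,8h)$, so $G(y')=G_0(y')$. Since $\tilde t_{i,n}=O(1/n)=o(h_n)$,

$$\|y'-y\|\le7h+h_n/4+\tilde t_{i,n}+\tau_j\le22h_n.$$

Put $\Delta=\tilde\mu_{i,n}-m_j$ and $\vartheta=\Delta/(c\varepsilon_j)$. By Lemma 6(c), $0\le\vartheta\le1$. By Lemma 6(a), the $i$th maximum in (22) is at least

$$(1-\vartheta)\big[\xi_i(\tau_j)+m_j(t_i-\tau_j)\big]+\vartheta\,\chi_j(s,h,t_i)=\xi_i(\tau_j)+\tilde\mu_{i,n}(t_i-\tau_j)+\tfrac12\Delta\tau_j\,\omega_j(s,h).$$

The other maximum is at least the corresponding term of $G_0(y')$. Consequently,

$$\varphi_n(y)-\varphi_n(y')\ge\Delta\tau_j/32-\psi(24h_n).$$

Lemma 6(c) and (26) give $\Delta\tau_j\ge c\varepsilon_j^2/(2n)\ge c\,h_n^2/8$, while $\psi(24h_n)=o(h_n^2)$. This proves (25). □

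**Theorem 2.** *Let $c>0$ and $\beta\ge2c$, and let $\gamma_n\ge0$ satisfy (7). There are a problem (1), with $r=4$ and compact sets $\Omega_1,\Omega_2$, and a starting point such that APP has unique iterates, converges to a KKT point, and satisfies*

$$\|e(\tilde w_n)\|\ge\gamma_n\ \text{ for all large }n,\qquad\|e(w^n)\|=o(1/n).$$

*The problem can be chosen either with Lipschitz costs and orthogonal matrices $A,B$, or with linear costs and five variables in each block.*

**Proof of Theorem 2.** Consider (23). In view of Lemma 7, only the lower bound remains to be proved. Let $e_1=\tilde y_n-\hat y$ be the first block of $e(\tilde w_n)$. Then $\hat y\in Y$ and $e_1\in\partial(\varphi_n+\iota_Y)(\hat y)$. If $\|e_1\|\le h_n/4$, Lemma 8 at $\hat y$ and the subgradient inequality give $c\,h_n^2/300\le22h_n\|e_1\|$. Thus, for all large $n$,

$$\|e_1\|\ge\min\{1/4,\ c/6600\}\,h_n.\tag{27}$$

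By (14) and (16), $\gamma_n=o(h_n)$. This proves the first version.

For the second version, let both sets be

$$\Omega=\{(y,z):y\in Y,\ G(y)\le z\le\max\nolimits_YG\},$$

let both costs be $z$, and append a zero column to $A$ and $B$. The unique iterates in each block are $(y^k,G(y^k))$. Convergence and the last-iterate bound follow as in Lemma 7.

Put $a=(-\tilde\lambda_n,1)$. The first block of the residual is now $e_1=\tilde x_{1,n}-\hat x$, where $\hat x=(\hat y,\hat z)=P_\Omega(\tilde x_{1,n}-a)$. Suppose that $\|e_1\|\le h_n/4$. Take $y'$ from Lemma 8 at $\hat y$, and put $x'=(y',G(y'))$. Since $\hat z\ge G(\hat y)$,

$$\Gamma:=\langle a,\hat x-x'\rangle\ge c\,h_n^2/300.$$

For large $n$ we have $\|\tilde\lambda_n\|\le1$, so $|\hat z-G(y')|\le\Gamma+22h_n$ and $\|\hat x-x'\|\le\Gamma+44h_n$. The projection inequality gives $\Gamma\le\|e_1\|\,\|\hat x-x'\|$. Hence $\|e_1\|\ge\Gamma/(\Gamma+44h_n)$, which is again at least a fixed positive multiple of $h_n$. □

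Theorems 1 and 2 together show that (7) is necessary and sufficient. For monotone factors it becomes an integral test.

**Corollary 1.** *Let $c>0$ and $\beta\ge2c$, and let $\phi_n$ be positive and nonincreasing. There are a problem (1) with a KKT point and a bounded APP sequence such that $\|e(\tilde w_n)\|\ge\phi_n/\sqrt n$ for all large $n$ if and only if*

$$\sum_{n\ge2}\frac{\phi_n}{n\ln n}<\infty.$$

*In particular, the lower bound $n^{-1/2}(\ln\ln n)^{-\alpha}$ is possible if and only if $\alpha>1$.*

**Proof of Corollary 1.** Here (7) reads $\sum_j\phi_{N_j}<\infty$. The sum of $1/(n\ln n)$ over $N_j\le n<N_{j+1}$ tends to $\ln2$, so monotonicity makes the two conditions equivalent. For the last assertion, the $j$th term of (7) is of order $j^{-\alpha}$. □

Thus the residuals of the averages need not be square summable, although those of the iterates always are, by (9) and (10). The rate $o(n^{-1/2})$ implied by Theorem 1 is also optimal. Given any positive $\phi_n\to0$, take $\gamma_n=\phi_n/\sqrt n$ on a subsequence along which $\phi_n$ is summable, and $\gamma_n=0$ elsewhere.

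Classical ADMM with penalty $\sigma>0$ minimizes

$$f(x_1)+g(x_2)-\langle\lambda^k,Ax_1+Bx_2-b\rangle+\tfrac\sigma2\|Ax_1+Bx_2-b\|^2$$

first over $x_1\in\Omega_1$ and then over $x_2\in\Omega_2$, and applies (4) with $\sigma$ in place of $c$.

**Corollary 2.** *Let $\sigma>0$ and $\gamma_n\ge0$. There are a problem (1) with a KKT point and a bounded ADMM sequence such that $\|e(\tilde w_n)\|\ge\gamma_n$ for all large $n$ if and only if (7) holds.*

**Proof of Corollary 2.** For necessity, we use the known proximal point form of ADMM; compare [14]. Put $u^k=(x_1^{k+1},x_2^k,\lambda^k)$, $d^k=Ax_1^{k+1}+Bx_2^k-b$ and $Q=(-\sigma A,\ 0,\ I)$. For $k\ge1$, the multiplier update gives $Q(u^{k-1}-u^k)=\sigma d^k$. The optimality conditions of the two subproblems then give

$$\sigma^{-1}Q^TQ(u^{k-1}-u^k)-F(u^k)=\big(A^T(\lambda^k-\sigma d^k),\ B^T\lambda^k,\ 0\big)\in\partial\Theta(u^k).$$

Thus Theorem 1 applies to $\{u^k\}$ with $M=\sigma^{-1}Q^TQ$. Since $\tilde u_n-\tilde w_n=O(1/n)$, (13) also holds for $\{w^k\}$.

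For sufficiency, construct $G$ with $\beta=2c=\sigma$, so that $p_{i,k}=\mu_{i,k}$. Take $f=G$, $\Omega_1=Y$, $g=0$, $\Omega_2=[-1,1]^2\times\{0\}^2$, $A=I$, $B=-I$ and $b=0$. By (24), the sequence

$$x_1^k=y^k,\qquad x_2^k=(s_k,h_k,0,0),\qquad\lambda^k=(0,0,\mu_{1,k},\mu_{2,k})$$

solves the first subproblem. It also satisfies $x_2^k=P_{\Omega_2}(x_1^k-\lambda^{k-1}/\sigma)$ and the multiplier update, so it is the ADMM sequence. The first block of $e(\tilde w_n)$ is the same as for (23), and (27) applies. □

## 5. Conclusions

For finite-dimensional problems with a KKT point and bounded iterates, condition (7) describes exactly the lower bounds that the ergodic KKT residual of APP or ADMM can satisfy at all large iterations. In this setting it settles, for the average, the fixed-instance question left by [9]: a persistent lower bound of order $n^{-1/2}$, or even $n^{-1/2}/\ln\ln n$, is impossible, while $n^{-1/2}(\ln\ln n)^{-\alpha}$ is attained for every $\alpha>1$. The $O(1/n)$ gap bound of Ren and Chen [6] therefore does not extend to their KKT residual, even with a constant that depends on the problem.

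The examples use general convex data. We have not determined the corresponding test for a single coupling constraint, for quadratic costs on polyhedra, or for unbounded iterates.
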